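# HOW SMOOTH CAN A CONVEXITY-PRESERVING UNCONSTRAINED LAGRANGIAN BE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider convexity-preserving Lagrangians, with one multiplier per inequality, whose unconstrained stationary points correspond exactly to Karush-Kuhn-Tucker points. We ask how smooth they can be, as functions of the constraint values and multipliers, if gradient steps in the multipliers are to converge quickly. We construct one with locally Lipschitz second derivatives. Under strict complementarity, linear independence and second order sufficiency, its local convergence factor is $O(1/\alpha)$ in the penalty parameter $\alpha$, as sought by Mangasarian in 1975. With three continuous derivatives, linear convergence of the multipliers fails even on strongly convex quadratic programs. For convex programs with bounded multipliers and solvable subproblems, we also find the best worst-case iteration count for each Hölder order $\sigma>2$. From zero multipliers, averaged iterates reach accuracy $\epsilon$ in order $\epsilon^{-1}$, $\epsilon^{-1}\log(1/\epsilon)$ or $\epsilon^{2-\sigma}$ steps, according as $\sigma<3$, $\sigma=3$ or $\sigma>3$.

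---

Consider the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

with differentiable $f:R^n\to R$ and $g:R^n\to R^m$, and its Karush-Kuhn-Tucker conditions

$$\nabla f(x)+u\nabla g(x)=0,\quad ug(x)=0,\quad g(x)\le0,\quad u\ge0. \tag{2}$$

Juxtaposed vectors denote a scalar product, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th unit vector, and scalar functions such as $z_+=\max\{z,0\}$ act componentwise. The solutions of (2) are the stationary points of Rockafellar's augmented Lagrangian

$$f(x)+\frac1{2\alpha}\left(\|(\alpha g(x)+y)_+\|^2-\|y\|^2\right). \tag{3}$$

In 1973 Rockafellar [13] proved global convergence, for convex programs, of the method that alternates minimization of (3) in $x$ with a gradient step in $y$. The second derivatives of (3), however, are discontinuous.

In 1975 Mangasarian [10] gave twice differentiable Lagrangians whose stationary points solve (2). Their Hessians are singular at solutions with an inactive constraint. In [11] he gave differentiable equations equivalent to (2), with an algorithm whose convergence factor is $O(1/\alpha)$. He called this *parametric superlinear convergence*. Those equations are not the gradient of a Lagrangian, and he proposed finding equations that are [11, Proposal 10].

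Later methods obtain smoothness by giving up something else. Evtushenko's squared multipliers of 1977 [7] introduce stationary points that violate (2). Polyak's modified barrier method of 1992 [12], which has the factor $O(1/\alpha)$, and the exponential method [14] require positive multipliers and use updates that are not gradient steps. Kiwiel's cubic Lagrangian of 1996 [8] also uses a different update. Liu, Dai, Huang and Sun [9] add a barrier parameter that must tend to zero. Dolgopolik [5] compares many of the known Lagrangians.

We ask a question that appears not to have been raised: *what is the greatest smoothness compatible with the good properties of (3)?* Within the class defined next, we show the following.

(a) Three continuous derivatives rule out linear convergence (Theorem 3).

(b) Locally Lipschitz second derivatives permit parametric superlinear convergence under the hypotheses on (1) used in [11]. They also permit convergence on convex programs from every nonnegative multiplier (Theorems 4, 5 and 7).

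(c) The worst-case cost of starting from zero multipliers changes order at the same degree of smoothness (Theorem 8).

(d) If the multiplier map is continuously differentiable, a uniform version of parametric superlinear convergence characterizes (3) (Theorem 9).

**1 DEFINITION**

Let $\Gamma=\{(s,y)\in R^m\times R^m: s\le0,\ y\ge0,\ sy=0\}$. A *kernel* is a continuously differentiable $P:R^{2m}\to R$ such that, for some strictly increasing $\phi$ from $[0,\infty)$ onto itself,

$$\nabla_2P(s,y)=0\iff(s,y)\in\Gamma,\qquad \nabla_1P(s,y)=\phi(y)\ \text{ on }\Gamma. \tag{4}$$

Here $\nabla_1,\nabla_2$ refer to the first and second arguments. The kernel is *convex* if each $P(\cdot,y)$ is convex and componentwise nondecreasing. Its Lagrangian is

$$L(x,y,\alpha)=f(x)+\frac1\alpha P(\alpha g(x),y),\qquad\alpha>0. \tag{5}$$

By (4), $(x,y)$ is stationary for $L$ exactly when $y\ge0$ and $(x,\phi(y))$ solves (2). A convex kernel makes $L$ convex in $x$ whenever $f$ and $g$ are convex. We do not assume that $P$ is a sum over the constraints. The following is Algorithm 2 of [11].

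**2 ALGORITHM**

Step 1: Choose $x^{i+1}$ to minimize $L(\cdot,y^i,\alpha)$.

Step 2: Set $y^{i+1}=y^i+\alpha\nabla_2L(x^{i+1},y^i,\alpha)=y^i+\nabla_2P(\alpha g(x^{i+1}),y^i)$.

We start with the obstruction, because it indicates how a kernel must be built.

**3 THEOREM**

(Three derivatives are too many) Let $P$ be a three times continuously differentiable convex kernel, and let $f,g$ be convex and twice continuously differentiable. Let $(\bar x,\bar y)$ be a stationary point of $L$ at which $\nabla_{11}L$ is positive definite. Suppose some $\bar y_j=0$, as happens whenever a constraint is inactive. Then there are no $C$ and $\gamma\in(0,1)$ such that Algorithm 2 satisfies

$$\|y^i-\bar y\|\le C\gamma^i\|y^0-\bar y\|\quad\text{for all }i\text{ and all }y^0\text{ near }\bar y. \tag{6}$$

**Proof**

Normalize $P(0,0)=0$. We first show that

$$\phi(t)=o(t^2)\quad\text{as }t\downarrow0. \tag{7}$$

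The function $\phi(t)=\partial_{s_1}P(0,te_1)$ is twice continuously differentiable. Since $\partial_{y_1}P(-te_1,0)=0$ for $t\ge0$, equality of mixed derivatives gives $\phi'(0)=0$. Hence $c=\phi''(0)\ge0$.

Let $H$ be the cubic Taylor polynomial at the origin of $P-\frac c2\sum_k s_ky_k^2$. By (4), $\nabla H$ is $o(t^2)$ along each ray of $\Gamma$. Having degree at most two, it vanishes on $\Gamma$. It therefore vanishes on the coordinate subspaces spanned by the $2^m$ orthants that make up $\Gamma$. So every monomial in a first derivative of $H$ is a constant times some $s_ky_k$.

A nonconstant monomial of $H$ must then have the form $zs_ky_k$, where $z$ is one of the variables. Differentiation in $s_k$ forces $z=s_k$, and differentiation in $y_k$ forces $z=y_k$. Thus $H=0$. With $e=(1,\dots,1)$ we obtain

$$t^{-3}P(te,tz)\to\tfrac c2\|z\|^2\quad\text{as }t\downarrow0,\text{ uniformly for }\|z\|\le1.$$

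If $c>0$, then for small $t$ the minimum of $P(te,\cdot)$ on the ball of radius $t$ is interior. This gives a zero of $\nabla_2P$ outside $\Gamma$, contrary to (4). Hence $c=0$, which proves (7).

Differentiation along rays shows that $P=0$ on $\Gamma$. Convexity then gives $P(s,y)\ge s\phi(y)$ for $y\ge0$. By the implicit function theorem, Step 1 has a unique, continuously differentiable solution $x(y)$ near $\bar y$. Put $d(y)=L(x(y),y,\alpha)$. Then $\nabla d(y)=\nabla_2L(x(y),y,\alpha)$ is continuously differentiable, and the algorithm iterates $G(y)=y+\alpha\nabla d(y)$.

Write $x_t=x(\bar y+te_j)$ for $t\ge0$. Since $\bar x$ minimizes $f+\phi(\bar y)g$, (7) gives

$$d(\bar y+te_j)\ge f(x_t)+\phi(\bar y)g(x_t)+\phi(t)g_j(x_t)\ge d(\bar y)+o(t^2).$$

As $\nabla d(\bar y)=0$, the $j$th diagonal entry of the symmetric matrix $\nabla G(\bar y)$ is at least one, and so is some eigenvalue. But (6) would imply $\|\nabla G(\bar y)^i\|\le C\gamma^i$ for all $i$. □

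We therefore take $\phi$ quadratic near zero, and remove the unwanted stationary points by terms whose third derivatives are bounded but discontinuous. Let

$$\phi(y)=|y|-\log(1+|y|),\qquad \omega(y)=\phi'(y)=\frac y{1+|y|},$$

$$E(s,y)=s^3\left(5+2\arctan\frac ys\right)+2s^4\qquad(s>0),$$

and define

$$p(s,y)=-(-y)_+^3+\begin{cases}\max_v\{s\phi(v)-\tfrac12(v-y)^2\}&\text{if }s\le0\\[2pt] s\phi(y)+\tfrac12s^2\omega(y)^2+E(s,y)&\text{if }s>0.\end{cases} \tag{8}$$

The maximum is the negative of a Moreau envelope. Its maximizer is the unique solution of $v=y+s\omega(v)$. It is odd in $y$, has the sign of $y$, and for $y\ge0$ equals $\frac12\big(y+s-1+\sqrt{(y+s-1)^2+4y}\big)$.

**4 THEOREM**

$P(s,y)=\sum_jp(s_j,y_j)$ is a convex kernel with locally Lipschitz second derivatives.

**Proof**

For $s\le0$, with $\phi,\omega,\omega'$ evaluated at $v$,

$$p_s=\phi,\qquad p_y=s\omega+3(-y)_+^2,$$

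$$p_{ss}=\frac{\omega^2}{1-s\omega'},\qquad p_{sy}=\frac{\omega}{1-s\omega'},\qquad p_{yy}=\frac{s\omega'}{1-s\omega'}-6(-y)_+. \tag{9}$$

These are locally Lipschitz because $\omega'(v)=(1+|v|)^{-2}$ is Lipschitz.

For $s>0$, the function $s^3\arctan(y/s)$ is homogeneous of degree three and extends smoothly to the closed half-plane less the origin. Its third derivatives are therefore bounded, and its derivatives of order at most two vanish on $s=0$. Also $(\omega^2)''=2(1-2|y|)(1+|y|)^{-4}$ is Lipschitz. Thus the second branch has locally Lipschitz second derivatives up to $s=0$. There $v=y$, and the branches agree to second order by (9). This proves the smoothness.

For $s>0$ put $\theta=\arctan(y/s)$. Then

$$E_y=\frac{2s^4}{s^2+y^2},\qquad E_s=s^2(15+6\theta-\sin2\theta)+8s^3, \tag{10}$$

$$E_{ss}=s(30+12\theta-5\sin2\theta+\sin2\theta\cos2\theta)+24s^2\ge(24-6\pi)s>0.$$

Together with (9) this gives $p_{ss}\ge0$ everywhere. Since $p_s\ge0$ for $s\le0$, also $p_s\ge0$ everywhere.

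It remains to check (4). For $s\le0$, $p_y$ is positive if $y<0$, negative if $s<0<y$, and zero otherwise. In the last case $v=y$, so $p_s=\phi(y)$. For $s>0$,

$$p_y=3(-y)_+^2+s\omega(y)+s^2\omega(y)\omega'(y)+E_y.$$

This is positive for $y\ge0$. For $y<0$, the bounds $|\omega|\le|y|$, $|\omega\omega'|\le1$ and $E_y\ge2(s^2-y^2)$ give $p_y\ge s^2-s|y|+y^2>0$. □

The next theorem does not require (1) to be convex.

**5 THEOREM**

(Parametric superlinear convergence) Let $f,g$ be twice continuously differentiable near $\bar x$, let $(\bar x,\bar u)$ solve (2), and let $J=\{j:g_j(\bar x)=0\}$. Assume that $\bar u_j>0$ for $j\in J$, that the gradients $\nabla g_j(\bar x)$, $j\in J$, are linearly independent, and that $A=\nabla^2(f+\bar ug)(\bar x)$ is positive definite on their common null space. Use the kernel (8), and define $\bar y\ge0$ by $\phi(\bar y)=\bar u$.

Then the Hessian of $L$ at $(\bar x,\bar y)$ is nonsingular for every $\alpha>0$. Moreover there are $\bar\alpha>c>0$ with the following property. For each $\alpha\ge\bar\alpha$ there are balls $X$ about $\bar x$ and $Y$ about $\bar y$ such that Algorithm 2, with $y^0\in Y$ and Step 1 taken over $X$, is well defined and

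$$\max\{\|x^{i+1}-\bar x\|,\ \|y^{i+1}-\bar y\|\}\le\frac c\alpha\|y^i-\bar y\|.$$

**Proof**

We follow the method of [11, Theorem 8]. Let $B$ have rows $\omega(\bar y_j)\nabla g_j(\bar x)$, $j\in J$, and omit empty blocks below. By (9) the Hessian of $L$ is

$$\begin{bmatrix}A+\alpha B^TB&B^T&0\\B&0&0\\0&0&\Lambda\end{bmatrix},\qquad\Lambda=\operatorname{diag}\left(\frac{g_j(\bar x)}{1-\alpha g_j(\bar x)}\right)_{j\notin J}.$$

The $x$-part $\xi$ of a null vector satisfies $B\xi=0$ and $\xi A\xi=0$, so $\xi=0$. The other parts then vanish because $B$ has full row rank and $\Lambda$ is nonsingular.

By Debreu's theorem [4], positivity of $A$ on the null space of $B$ makes $M=A+\alpha_0B^TB$ positive definite for some $\alpha_0>0$. Put $D=BM^{-1}B^T$, which is positive definite, and let $\tau=\alpha-\alpha_0\ge\alpha_0$. Then

$$(A+\alpha B^TB)^{-1}B^T=M^{-1}B^T(I+\tau D)^{-1}=O(1/\alpha). \tag{11}$$

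The implicit function theorem gives a unique minimizer $x(y)$ in a small ball $X$, for $y$ near $\bar y$. By (11), $\nabla x(\bar y)=O(1/\alpha)$. The Jacobian at $\bar y$ of the map $y^i\mapsto y^{i+1}$ is block diagonal, with blocks

$$I-\alpha D(I+\tau D)^{-1}=(I-\alpha_0D)(I+\tau D)^{-1},\qquad \operatorname{diag}\big((1-\alpha g_j(\bar x))^{-1}\big)_{j\notin J}.$$

Both Jacobians thus have norm at most $c/(2\alpha)$ for some $c$ independent of $\alpha$. Take $\bar\alpha>\max\{c,2\alpha_0\}$, and take $Y$ so small that both norms are at most $c/\alpha$ on $Y$. The mean value inequality completes the proof. □

**REMARK**

Theorems 4 and 5 give a globally differentiable gradient system with the convergence rate sought in [11, Proposal 10], provided $f,g$ are twice continuously differentiable. If that proposal is read as also requiring the special form [11, (15)], it has no solution. In the notation of [11], take $g(x)=x$. Equality of mixed derivatives requires

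$$\frac d{dz}\phi(z)_+=\alpha\big(\operatorname{sgn}(z)\theta'(|z|)+\theta'(-s)\big)\quad\text{for all }s\text{ and all }z\ne0.$$

Hence $\theta$ is linear, and the term $\theta(|\alpha x+y|)$ is not differentiable.

We turn to global convergence. The kernel (8) is not concave in $y$, so the usual argument for (3) does not apply. We instead use Lyapunov functions of the kind employed for Bregman multiplier methods [6,14], whose averaged iterates have an $O(1/N)$ rate [15]. The next lemma shows that such functions control our gradient step, even at a zero multiplier. Let

$$W(y)=\int_0^y\frac{\phi(t)}{\omega(t)}\,dt,\qquad r(y)=y+\log y,\qquad r_h(y)=r(\max\{y,h^2\}).$$

For $y>0$ we have $r'=1/\omega$ and $W''=1-\phi/y^2\in[\frac12,1]$. Hence $W'\le y$ and $y^2/4\le W\le y^2/2$.

**6 LEMMA**

Let $y\ge0$, $s\in R$, $u=p_s(s,y)$, $\eta=p_y(s,y)$ and $y^+=y+\eta$. Put $\delta=\eta^2/4$ if $s\le0$, and $\delta=s^3$ if $s>0$. Then $y^+\ge0$, with equality only if $y=0$ and $s\le0$. Furthermore

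$$W(y^+)-W(y)\le su-\delta, \tag{12}$$

$$r(y^+)-r(y)\ge s\quad\text{if }y>0, \tag{13}$$

$$r_h(y^+)-r_h(y)\ge s-h\quad\text{if }0<h\le1. \tag{14}$$

**Proof**

Case I: $s\le0$. Here $y^+=v$ has the sign of $y$, $\eta=s\omega(y^+)$ and $u=\phi(y^+)$. Thus $W'(y^+)\eta=su$, and (12) follows from $W''\ge\frac12$. If $y>0$, concavity of $r$ gives $r(y^+)-r(y)\ge\eta/\omega(y^+)=s$.

Case II: $s>0$. Here $\eta>0$. Evaluate $\phi,\omega,\omega',W'$ at $y$. By (10), $E_y\le2s^2$ and $yE_y\le s^3$, so $\eta\le s\omega+3s^2$. Since $\phi\omega'\le\omega^2/2$,

$$W'\eta=s\phi+s^2\phi\omega'+W'E_y\le s\phi+\tfrac12s^2\omega^2+s^3.$$

Consequently

$$W(y^+)-W(y)\le W'\eta+\tfrac12\eta^2\le s\phi+s^2\omega^2+4s^3+\tfrac92s^4.$$

As $\theta\ge0$, (10) gives $su\ge s\phi+s^2\omega^2+15s^3+8s^4$. This proves (12).

For (13) put $a=s\omega'$. If $a>1$, then $s>\max\{1,y\}$, so $\eta\ge E_y\ge s^2\ge s$, and we use $r'\ge1$. If $a\le1$, put $\eta_0=s\omega(1+a)\le\eta$. Concavity of $\omega$ on $[0,\infty)$ and Jensen's inequality give

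$$r(y^+)-r(y)\ge\int_0^{\eta_0}\frac{dt}{\omega+t\omega'}\ge\frac{\eta_0}{\omega+\eta_0\omega'/2}=\frac{s(1+a)}{1+a(1+a)/2}\ge s.$$

Finally we prove (14) for all $s$. If $y\ge h^2$, it follows from (13). If $y<h^2$ and $s\le h$, its left side is nonnegative. If $y<h^2$ and $s>h$, then $y<s$, so $y^+\ge s^2$, and the left side is at least $r(s^2)-r(h^2)=\int_h^s(2t+2/t)\,dt\ge s-h$. □

Write $\hat x^N=(x^1+\dots+x^N)/N$.

**7 THEOREM**

(Global convergence) Let $f,g$ be convex, let $(\bar x,\bar u)$ solve (2), and put $\bar f=f(\bar x)$. Run Algorithm 2 with the kernel (8), any $\alpha>0$ and any $y^0\ge0$. Assume the minima in Step 1 are attained, which holds if the solution set of (1) is bounded.

(a) The sequence $\phi(y^i)$ converges to a Lagrange multiplier, $f(x^i)\to\bar f$, and $g(x^i)_+\to0$.

(b) For every $w\ge0$ and $N\ge1$,

$$f(\hat x^N)+wg(\hat x^N)-\bar f\le\frac{\frac12\|y^0\|^2+4\|w\|^2+2\|w\|_1(1+\log N)}{\alpha N}. \tag{15}$$

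Hence $|f(\hat x^N)-\bar f|$ and $\|g(\hat x^N)_+\|$ are $O(N^{-1}\log N)$. They are $O(N^{-1})$ if all components of $y^0$ are positive.

**Proof**

For $y\ge0$, $p(s,y)$ is bounded below in $s$ and grows superlinearly as $s\to+\infty$. A direction of recession of $L(\cdot,y,\alpha)$ is therefore one of $f$ and of every $g_j$, and so of the solution set. This proves the assertion about attainment.

Let $s^i=\alpha g(x^i)$, $u^i=\nabla_1P(s^i,y^{i-1})\ge0$, and $q(u)=\inf_x(f(x)+ug(x))$. By Step 1, $x^i$ is stationary for the convex function $f+u^ig$. Hence

$$f(x^i)+u^ig(x^i)=q(u^i)\le\bar f. \tag{16}$$

(a) Let $K$ consist of the indices $j$ for which some $y_j^i$ is positive. These components remain positive thereafter. For $j\notin K$ we always have $s_j^i\le0$ and $u_j^i=\delta_j^i=0$. For a Lagrange multiplier $w$ put

$$V_w(y)=\sum_{j\in K}\big(W(y_j)-w_jr(y_j)\big).$$

By (12), (13), (16) and $q(w)=\bar f$, for all large $i$,

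$$V_w(y^i)-V_w(y^{i-1})+\sum_j\delta_j^i\le s^i(u^i-w)\le\alpha(q(u^i)-\bar f)\le0.$$

Each term of $V_w$ is bounded below and tends to infinity with $y_j$. Thus $\{y^i\}$ is bounded, $\delta_j^i\to0$ and $q(u^i)\to\bar f$. In particular $(s^i)_+\to0$.

In Case I of Lemma 6, $u=\phi(y^+)$ and $su=W'(y^+)\eta$. In Case II, both $u-\phi(y^+)$ and $su$ are $O(s)$ on bounded sets. Therefore $u^i-\phi(y^i)\to0$ and $s^iu^i\to0$, and (16) gives $f(x^i)\to\bar f$.

Let $y^*$ be a cluster point of $\{y^i\}$. Since $q$ is upper semicontinuous, $w=\phi(y^*)$ is a Lagrange multiplier. The $j$th term of $V_w$ has derivative $(\phi(y_j)-w_j)/\omega(y_j)$, so its unique minimum is at $y_j^*$. It is continuous there, since the logarithm is absent when $y_j^*=0$. The eventually nonincreasing sequence $V_w(y^i)$ thus tends to the minimum of $V_w$, and $y^i\to y^*$.

(b) Convexity, (16), (12) and (14) give

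$$\begin{aligned}\alpha N\big(f(\hat x^N)+wg(\hat x^N)-\bar f\big)&\le\sum_{i=1}^Ns^i(w-u^i)\\&\le\sum_j\Big[W(y_j^0)-W(y_j^N)+w_j\big(r_h(y_j^N)-r_h(y_j^0)+Nh\big)\Big].\end{aligned} \tag{17}$$

Take $h=1/N$. The bounds $-2\log N\le r_h(y)\le2y+1$ and $2w_jy-y^2/4\le4w_j^2$ give (15). If $y^0>0$, use $r_h(y_j^0)\ge r(y_j^0)$ instead, and the logarithm disappears. The error bounds follow on taking $w=0$ and $w=\bar u+e_j$ and using $f+\bar ug\ge\bar f$. □

The logarithm in (15) cannot be removed by a better kernel of the same smoothness. To state this for all degrees of smoothness, write $\sigma>2$ as $k+\beta$ with $k$ an integer and $0<\beta\le1$. A kernel has *order* $\sigma$ if its $k$th derivatives are locally Hölder continuous with exponent $\beta$. Thus (8) has order 3. As $\epsilon\downarrow0$,

$$T_\sigma(\epsilon):=\frac1\epsilon\int_\epsilon^1t^{2-\sigma}dt\ \asymp\ \begin{cases}\epsilon^{-1}&\text{if }2<\sigma<3\\ \epsilon^{-1}\log(1/\epsilon)&\text{if }\sigma=3\\ \epsilon^{2-\sigma}&\text{if }\sigma>3.\end{cases}$$

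Slow motion near the boundary is known for particular Bregman methods [1]. The lower bound below holds for every convex kernel for a single constraint.

**8 THEOREM**

(The cost of smoothness) Fix $\sigma>2$ and $\alpha>0$, and start Algorithm 2 at $y^0=0$.

(a) For every convex kernel of order $\sigma$ with $m=1$ there is $c>0$ with the following property. For all small $\epsilon>0$, on the problem

$$\text{minimize }\epsilon(x-1)^2\quad\text{subject to}\quad g(x)=2\epsilon x\le0, \tag{18}$$

whose multiplier is 1, we have $g(x^i)>\epsilon$ for $1\le i\le cT_\sigma(\epsilon)$. The same holds for every average of these iterates.

(b) There are a convex kernel of order $\sigma$, applied to each constraint separately, and a constant $C$ with the following property. Let (1) be convex, let (2) have a solution with $\|\bar u\|_1\le1$, and let the minima in Step 1 be attained. Then for all small $\epsilon>0$ and all $N\ge CT_\sigma(\epsilon)$, we have $f(\hat x^N)\le\bar f$ and $\max_jg_j(\hat x^N)\le\epsilon$.

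**Proof**

(a) The complement of $\Gamma$ has two components, one of which is $Q=\{s<0<y\}$. On each, $P_y$ has constant sign. Since $P(s,1)-P(s,0)=s\phi(1)+o(s)$, the sign is negative on $Q$ and positive on the other component.

Suppose the Taylor polynomial of $P_y$ of degree $k-1$ at the origin is nonzero, and let $H$ be its lowest nonzero homogeneous part. Then $H\le0$ on $Q$ and $H\ge0$ on the other three quadrants. If $H$ is even, it vanishes on $Q$. If it is odd, it vanishes on the positive quadrant. Both are impossible, so the Taylor polynomial is zero. Hence $|P_{sy}|\le M(s+y)^{\sigma-2}$ on $[0,1]^2$ for some $M$. Integrating from $s=0$,

$$0<P_y(s,y)\le Ms(s+y)^{\sigma-2}\qquad(0<s\le1,\ 0\le y\le1).$$

Choose $a\in(0,1]$ with $P_s<\frac12$ on $[0,a]^2$, and suppose $h=2\alpha\epsilon\le a$. For (18), Step 1 reads $x=1-P_s(hx,y)$. Since $P_s$ is nonnegative and nondecreasing in $s$, its solution lies in $(\frac12,1]$ whenever $0\le y\le a$. Then $g(x)>\epsilon$, and the next multiplier $y^+>y$ satisfies

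$$\int_y^{y^+}(t+h)^{2-\sigma}dt\le Mh.$$

By induction, $0\le y^i\le a$ as long as $i\le(Mh)^{-1}\int_0^a(t+h)^{2-\sigma}dt$. This bound has the order of $T_\sigma(\epsilon)$.

(b) We use a Lagrangian of the form introduced in [10]. For this proof only, redefine

$$\omega(t)=\left(\frac{t_+}{1+t_+}\right)^{\sigma-2},\quad\phi(t)=\int_0^t\omega,\quad\psi(t)=\int_0^t\phi,\quad p(s,y)=\psi(s+y)-\psi(y)-\psi(-y).$$

Since $p_s=\phi(s+y)$ and $p_y=\phi(s+y)-\phi(y)+\phi(-y)$, this is a convex kernel of order $\sigma$. Put $W(y)=\int_0^y\phi/\omega$, $r(y)=\int_1^y1/\omega$ and $r_h(y)=r(y+h)$. Because $\log\omega$ is concave, $W'(y)=\int_0^y\omega(y-t)/\omega(y)\,dt$ is nondecreasing.

Fix $y>0$. The updated multiplier $Y(s)=y+\phi(y+s)-\phi(y)$ is positive and lies between $y$ and $y+s$. For $s\ge0$ we therefore have

$$\frac d{ds}r(Y)=\frac{\omega(y+s)}{\omega(Y)}\ge1,\qquad\frac d{ds}W(Y)=W'(Y)\,\omega(y+s)\le\phi(y+s),$$

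and both inequalities are reversed for $s\le0$. Integration gives (13) and

$$W(Y)-W(y)\le\psi(y+s)-\psi(y)\le s\phi(y+s).$$

This is (12) with $\delta=0$, and it extends to $y=0$ by continuity. Moreover $Y(s)+h$ is at least the update computed from $(s-h,y+h)$, so (13) implies (14). Thus (17) holds.

The number $C_0=\sup_{y\ge0}\{r(y+1)-W(y)/2\}$ is finite, since $r'\to1$ and $W'\to\infty$. In (17), $w=0$ gives $f(\hat x^N)\le\bar f$. The choice $w=\bar u+e_j$ has $\|w\|_1\le2$ and gives

$$g_j(\hat x^N)\le\frac{2(C_0-r(h))}{\alpha N}+\frac{2h}\alpha.$$

Take $h=\alpha\epsilon/4$ and note that $-r(h)\le2^{\sigma-2}\int_h^1t^{2-\sigma}dt$. □

One property of (3) survives no smoothing of a fixed kernel. In Theorem 5, as in [11], the neighborhood $Y$ may shrink as $\alpha$ grows. For the quadratic method, Bertsekas [2] obtained a factor $c/\alpha$ on any fixed bounded set of starting multipliers. We show that a property of this kind, on the simplest problems, determines the kernel.

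**9 THEOREM**

(Characterization of Rockafellar's Lagrangian) Let $P$ be a convex kernel, independent of $\alpha$, with $\phi$ continuously differentiable on $[0,\infty)$. Apply Algorithm 2 to

$$\text{minimize }\tfrac12\|x-b\|^2\quad\text{subject to}\quad x\le0,$$

for which $\bar y(b)=\phi^{-1}(b_+)$. The following are equivalent.

(a) For every $y^0\in R^m$, without sign restriction, $y^1-\bar y(b)\to0$ as $\alpha\to\infty$, uniformly for $b$ in bounded sets.

(b) For some $c>0$, $P(s,y)=\frac12(\|(cs+y)_+\|^2-\|y\|^2)$ up to an additive constant.

**Proof**

Under (b), $y^1=(y^0+c\alpha b)_+/(1+c^2\alpha)$, and $\bar y(b)=b_+/c$ is a fixed point of this map. Hence $\|y^1-\bar y\|\le\|y^0-\bar y\|/(1+c^2\alpha)$, which gives (a).

Assume (a) and fix $(s,y)$. Take $y^0=y$ and $b=\nabla_1P(s,y)+s/\alpha$. Then $x^1=s/\alpha$, and $y^1=y+\nabla_2P(s,y)$ does not depend on $\alpha$. Letting $\alpha\to\infty$, we find that $S=P+\frac12\|y\|^2$ satisfies

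$$\nabla_2S\ge0,\qquad\nabla_1S=\phi(\nabla_2S)\quad\text{on }R^{2m}. \tag{19}$$

Restrict $S$ to the coordinate plane of $(s_1,y_1)$, drop the index, and put $v=S_y$. We show that $v$ is constant on straight lines. This is the method of characteristics for continuous solutions of a conservation law (compare [3]). For $h>0$, the quotient $w_h=(S(s,y+h)-S(s,y))/h$ is continuously differentiable. By (19),

$$\partial_sw_h=a_h\,\partial_yw_h,\qquad a_h=\int_0^1\phi'\big(tv(s,y+h)+(1-t)v(s,y)\big)dt.$$

Thus $w_h$ is constant along solutions of $dy/ds=-a_h$. Through any point, where $v=v_0$ say, Peano's theorem provides such solutions for $h\le1$, on a common interval and with a common Lipschitz constant. As $h\to0$, $w_h\to v$ and $a_h\to\phi'(v)$ locally uniformly. A subsequence of the solutions therefore converges to a segment of slope $-\phi'(v_0)$ on which $v=v_0$. On the line containing this segment, the set where $v=v_0$ is closed, and by the same argument open. It is therefore the whole line.

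Since $v(0,y)=y$ for $y\ge0$, the lines through these points are disjoint, hence parallel. So $\phi(y)=cy$ with $c>0$. Returning to $R^{2m}$, (19) now gives $S=\Psi(cs+y)$ for some $\Psi$. Evaluating $\nabla_2S$ at $((z-z_+)/c,\ z_+)\in\Gamma$ gives $\nabla\Psi(z)=z_+$, which is (b). □

The construction (8) joins two formulas along $s=0$, and so relies on the constraints being scalar. We leave the following open.

**10 PROPOSAL**

Determine whether Theorems 4, 5 and 7 have analogues for a semidefinite constraint with a single symmetric matrix multiplier.
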